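# Balanced Fisher Flows: Contextual Preference Inference without a Known Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual preference inference asks whether one language model has a higher average score than another on a domain of prompts, given pairwise votes on a comparison graph. Existing efficient procedures assume a known link between score gaps and win probabilities. We allow every compared pair to have its own unknown smooth symmetric link. This covers random utility models with correlated and heteroscedastic noise. We show that variation in the context identifies all the links and score gaps up to one common unit, provided the score gradients form a parallel rigid framework. For linear scores in general position this condition is also necessary. The efficiency bound is determined by the least energy of a flow that is balanced against all changes of the links, and we attain it using generic regression learners. For smooth, nondegenerate scores on Erdős–Rényi graphs of logarithmic degree, not knowing the links costs only a constant factor in variance. On arbitrary graphs, when each item has idiosyncratic score variation, the worst-case variance is governed by a *detour resistance* in place of the effective resistance. It is finite exactly when the two items lie on a common cycle.

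## 1 Introduction

Large language models are commonly evaluated by showing an annotator two answers to one prompt and recording which is preferred (Chiang et al., 2024). A model that wins on medical questions may lose on programming, and only some pairs of models are ever compared. Zhang et al. (2025) formalized the resulting problem as contextual preference inference. Each of $n$ items has an unknown score $\theta_i(X)$ at a random context $X$. For two items $a,b$ and a domain $\Omega$, one tests

$$
\mathrm H_0:\ \mathbb E\big[\mathbb I(X\in\Omega)\{\theta_a(X)-\theta_b(X)\}\big]\le 0. \tag{1}
$$

Under the Bradley–Terry–Luce (BTL) link, they debias a machine learning estimate by averaging residuals along a *Fisher random walk* from $a$ to $b$. The graph enters the variance through an effective resistance, and $a$ and $b$ need never have met.

This procedure adds log-odds along paths, so all pairs must measure scores in the same known units. There is little reason for them to do so. Suppose an answer of item $i$ has utility $\theta_i(X)+Z_i$, where the noise vector $Z$ is independent of $X$. Two versions of one model have highly correlated noise, and a small score gap then gives a lopsided vote. Two unrelated models with the same gap give a close vote. The link of a pair is determined by the distribution of $Z_i-Z_j$, and it changes from pair to pair.

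We therefore code the vote on an edge $e=(i,j)$ as $Y_e\in\{-1,1\}$ and assume only

$$
\mathbb E[Y_e\mid X=x]=\psi_e\big(\theta_i(x)-\theta_j(x)\big), \tag{2}
$$

where each $\psi_e$ is an unknown smooth, odd, increasing function. BTL is the case $\psi_e(t)=\tanh(t/2)$.

Each edge of (2) carries only ordinal information, because its link can absorb any smooth odd increasing transformation of the gap. In general, direct comparisons of $a$ and $b$ alone cannot decide (1), however many there are. The additional information comes from cycles. The true gaps sum to zero around every cycle *at every context*, while each link is a function of one variable. When the context moves the scores in enough directions, these constraints determine the links.

### 1.1 Contributions of this work

- **Identification by rigidity.** We show that the score gaps are identified up to one positive factor when the score gradients form a parallel rigid framework on the graph. Two context dimensions can suffice, and no special regressor is needed. For linear scores in general position the condition is necessary and sufficient (Theorem 1).

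- **Efficient inference by balanced flows.** We add a circulation to the Fisher random walk so that errors in the links cancel. The estimator is asymptotically normal and attains the semiparametric efficiency bound. It accepts any regression learner with error $L^{-\rho}$, $\rho>1/4$, where $L$ is the number of comparisons per edge (Theorems 2 and 3).

- **A constant cost on sparse random graphs.** On Erdős–Rényi graphs with $np\ge C\log n$, and for smooth nondegenerate scores, the bound is within a constant of the bound with all links known. This holds for all pairs and domains simultaneously (Theorem 4).

- **A resistance law for every graph.** When every item has idiosyncratic score variation, we determine the worst-case variance up to constants on every graph. The effective resistance is replaced by a resistance on the line graph. It is infinite for the common design in which all models are compared with one baseline, and bounded with two baselines (Theorem 5).

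### 1.2 Related literature

With a known link, effective resistance governs the estimation of constant scores (Hendrickx et al., 2019; Han et al., 2026) and of contextual averages (Zhang et al., 2025). Li et al. (2026) obtain efficient inference for low-rank scores. Frauen et al. (2026) avoid a link by defining the target as the mean of a *known* function of the win probabilities, such as a Borda score or a BTL projection. In (2) the function that returns the score gap is unknown.

Unknown links have mainly been studied when one link is shared by all pairs. Debreu (1958) derived cardinal utility from choice probabilities in that setting, and Oliveira et al. (2018) estimate a common inverse link by polynomials. Song et al. (2026) obtain asymptotic normality for constant merits and linear covariate effects, using a special regressor with large support. Closest to our work, Kallus (2025) identifies contextual rewards under a common unknown link through Cauchy's equation on triples, and proves rates for policy learning under an assumed margin condition. We allow a different link on each edge and do not require triangles. We also prove the corresponding margin condition and obtain efficient inference.

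Pair-specific noise goes back to Thurstone (1927); see also He and Natenzon (2024). Matzkin (1993) and Allen and Rehbeck (2019) identify random utility models through shape restrictions or alternative-specific regressors.

Several of our tools come from other fields. Parallel rigidity is developed by Whiteley (1996), and Hand et al. (2018) use quantitative versions on random graphs. Our Lemma S1 follows the negative-norm proof of Korn's inequality (Duvaut and Lions, 1976). The preliminary link estimate resembles a smallest additive principal component (Donnell et al., 1994). The final estimator combines the electrical weights of Zhang et al. (2025) with sieves (Ai and Chen, 2003), balancing (Zubizarreta, 2015) and cross-fitting (Chernozhukov et al., 2018).

**Paper organization.** Section 2 gives the model and its identification. Section 3 constructs the estimator, and Section 4 establishes its normality and efficiency. Section 5 evaluates the variance on random and arbitrary graphs. All proofs are in the Supplementary Material.

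## 2 Contextual Preference Inference with Unknown Links

### 2.1 Model and target

Let $G=([n],\mathcal E)$ be a connected simple graph with $n\ge3$ items and $m$ arbitrarily oriented edges. On each edge we observe $L$ pairs $(X_{e\ell},Y_{e\ell})$ following (2). All observations are independent, and all contexts have the same unknown law. The model consists of all bounded measurable scores and all odd $C^\infty$ links $\psi_e:\mathbb R\to(-1,1)$ with $\psi_e'>0$.

Let $B$ be the incidence matrix, so that $(Bu)_e=u_i-u_j$ for $e=(i,j)$, and let $B_k$ be its $k$th column. We write $\mathbf 1_k$ and $\mathbf 1_e$ for coordinate vectors and $\circ$ for the entrywise product. A *circulation* is a vector $z$ with $B^\top z=0$. A *unit flow* is a vector $\phi$ with $B^\top\phi=\mathbf 1_a-\mathbf 1_b$. The matrix $\Pi=I-BB^\dagger$ projects onto the circulations, and $R_{ij}$ is the effective resistance with unit edges. We use $|\cdot|$ for Euclidean norms and put $\|f\|^2=\mathbb E|f(X)|^2$. Set

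$$
\gamma=B\theta,\qquad \mu_e=\psi_e(\gamma_e),\qquad g_e=\psi_e^{-1},\qquad \Delta=\theta_a-\theta_b .
$$

Multiplying all scores by a positive constant can be absorbed in the links. We assume $\|\Delta\|>0$ and measure the preference in units of the root mean square gap:

$$
\mathcal Q=\mathbb E[\mathbb I_\Omega\Delta]/\|\Delta\| .
$$

Hypothesis (1) is exactly $\mathcal Q\le0$.

**Assumption 1.** The true scores satisfy $|\theta_i|\le M$. On $[-3M,3M]$ the true links satisfy $\psi_e'\ge1/\kappa$, $|\psi_e|\le1-1/\kappa$, and $|\psi_e^{(j)}|\le\kappa_j$ for each $j\ge1$.

Throughout, $c,C>0$ depend only on the constants in the assumptions in force.

### 2.2 Identification

Let $\mathcal H$ be the closed subspace of square integrable fields $h=(h_e(\gamma_e(X)))_{e\in\mathcal E}$ in which every $h_e$ is odd. Odd polynomials in $\gamma_e$, or in $\mu_e$, are dense in it. The *rigidity constant* $\lambda$ is the largest number in $[0,1]$ such that

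$$
\|\Pi h\|\ge\lambda\inf_{s\in\mathbb R}\|h-s\gamma\|\qquad\text{for all }h\in\mathcal H. \tag{3}
$$

If $\lambda>0$, then $\mathcal Q$ is identified for every pair and domain. Indeed, suppose $(\bar\theta,\bar\psi)$ gives the same law of the data. Then $\bar\gamma_e=\bar\psi_e^{-1}(\psi_e(\gamma_e))$, so $\bar\gamma\in\mathcal H$. Also $\Pi\bar\gamma=0$. Hence $\bar\gamma=s\gamma$, and $s>0$ because the links are increasing.

**Definition 1.** A *parallel redrawing* of points $q_1,\dots,q_n\in\mathbb R^d$ is a collection $v_1,\dots,v_n\in\mathbb R^d$ such that $v_i-v_j$ and $q_i-q_j$ are linearly dependent on every edge. It is *trivial* if $v_i=tq_i+v_0$ for some $t,v_0$ and all $i$. The framework $(G,q)$ is *rigid* if all its parallel redrawings are trivial.

**Assumption 2.** The context has a density in $[1/\kappa,\kappa]$ on a fixed convex body $\mathbb X\subset\mathbb R^d$, $d\ge2$, and $\|\theta_i\|_{C^3(\mathbb X)}\le\kappa$.

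**Theorem 1 (Identification).** *Let Assumption 2 hold.*

*(i) Suppose $(G,\nabla\theta(x))$ is rigid for every $x\in\mathbb X$, and the edges whose gaps change sign connect all the items. Then $\lambda>0$.*

*(ii) Suppose $\theta_i(x)=q_i^\top x$, the origin is interior to $\mathbb X$, and the $q_i$ are distinct and not all on one line. Then the sign of $\mathcal Q$ is identified for all pairs and domains if and only if $(G,q)$ is rigid.*

The proof is in Section S1. For generic $q$, rigidity depends only on $G$ and $d$ (Whiteley, 1996). Take $d-1$ copies of each edge. The framework is rigid exactly when one can select $dn-d-1$ of the copies so that any $k\ge2$ items span at most $dk-d-1$ of them. Thus a triangle needs $d\ge2$, and an $n$-cycle needs $d\ge n-1$.

Some diversity among the items is necessary on every graph. If $\theta_i=c_i\varphi$ for one function $\varphi$, the links can absorb the replacement of $\varphi$ by $\varphi+\varphi^3$.

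## 3 Automatic Debiasing by Balanced Flows

### 3.1 Balanced Fisher flows

Give edge $e$ the resistance

$$
r_e(x)=g_e'(\mu_e(x))^2\{1-\mu_e(x)^2\},
$$

which is the inverse Fisher information for its gap. The derivatives of $\mathcal Q$ with respect to $\Delta$ and to the context law are represented by

$$
w=\frac{1}{\|\Delta\|}\Big(\mathbb I_\Omega-\mathcal Q\frac{\Delta}{\|\Delta\|}\Big),\qquad
\zeta=\mathbb I_\Omega\frac{\Delta}{\|\Delta\|}-\frac{\mathcal Q}{2}\Big(\frac{\Delta^2}{\|\Delta\|^2}+1\Big).
$$

Note that $\mathbb E[w\Delta]=0$.

Any field $f$ with $B^\top f=w(\mathbf 1_a-\mathbf 1_b)$ can be used to weight the residuals, and it removes first-order errors in the scores. The Fisher random walk corresponds to the field of least energy. Its energy is $\sigma_0=\mathbb E[w^2R_{ab}(X)]$, where $R_{ab}(x)$ is the effective resistance for $r(x)$. If the inverse links are wrong by $h\in\mathcal H$, however, the estimator moves by $\mathbb E[f^\top h]$ to first order. We require this term to vanish.

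**Definition 2.** A square integrable field $f$ is a *balanced flow* if $B^\top f=w(\mathbf 1_a-\mathbf 1_b)$ and $\mathbb E[f^\top h]=0$ for all $h\in\mathcal H$. Put

$$
\sigma=\inf_{f\text{ balanced}}\mathbb E\sum_e r_ef_e^2,\qquad V=\frac{\mathbb E\zeta^2}{m}+\sigma,
$$

with $\inf\emptyset=\infty$. When $\sigma<\infty$, the unique minimizer $f^*$ is the *balanced Fisher flow*.

### 3.2 The debiased estimator

We achieve balance by placing a battery on each edge. Given resistances $r$, an injected current $t$ and battery voltages $y\in\mathbb R^m$, Kirchhoff's laws read

$$
r_ef_e=\pi_i-\pi_j+y_e,\qquad B^\top f=t(\mathbf 1_a-\mathbf 1_b). \tag{4}
$$

With $W=\operatorname{diag}(r)^{-1}$, the solution is $f=t\,\iota_r+\Pi_ry$, where

$$
\iota_r=WB(B^\top WB)^\dagger(\mathbf 1_a-\mathbf 1_b),\qquad
\Pi_r=W-WB(B^\top WB)^\dagger B^\top W .
$$

The case $y=0$ is the potential representation of Zhang et al. (2025). We write $\iota$ for $\iota_r$ with unit resistances.

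Let $\mathcal H_K$ be the space of $m$-tuples of odd polynomials of degree at most $K$, and write $h(\mu)=(h_e(\mu_e))_e$. Take $L$ divisible by three and split the comparisons on each edge into three equal folds. Let $\mathbb E_s$ be the average over all contexts in fold $s$, and $\mathbb E_{s,e}$ the average over its comparisons on edge $e$.

**Algorithm 1.** *Input:* a regression learner, a degree $K$, and an exponent $\rho\in(1/4,1/2)$. Put $\delta^2=L^{-\rho-1/4}$.

1. *Regression.* Use fold 1 to obtain estimates $\tilde\mu_e$ of $\mu_e$ with values in $[-1,1]$. Obtain $\hat\mu_e$ by truncating $\tilde\mu_e$ at its $k$th smallest and $k$th largest values over all contexts of fold 2, where $k=\lceil\delta^2mL/3\rceil$.

2. *Links.* Put $\hat\Lambda(h)=\mathbb E_2[\hat\mu^\top h(\hat\mu)]$. Let $\check g$ minimize
$$\mathbb E_2|\Pi h(\hat\mu)|^2+\{\hat\Lambda(h)-1\}^2$$
over $h\in\mathcal H_K$. Let $\hat g$ be the positive multiple of $\check g$ for which $\hat\Delta=\iota^\top\hat g(\hat\mu)$ has $\mathbb E_2\hat\Delta^2=1$. Set $\tilde{\mathcal Q}=\mathbb E_2[\mathbb I_\Omega\hat\Delta]$ and
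$$\hat w=\mathbb I_\Omega-\tilde{\mathcal Q}\hat\Delta,\qquad \hat\zeta=\mathbb I_\Omega\hat\Delta-\tfrac12\tilde{\mathcal Q}(\hat\Delta^2+1),\qquad \hat r_e=\hat g_e'(\hat\mu_e)^2(1-\hat\mu_e^2).$$

3. *Balancing.* Find $\hat\beta\in\mathcal H_K$ such that $\hat f=\hat w\,\iota_{\hat r}+\Pi_{\hat r}\hat\beta(\hat\mu)$ satisfies
$$\mathbb E_2[\hat f^\top h(\hat\mu)]+\hat\Lambda(\hat\beta)\hat\Lambda(h)=0\qquad\text{for all }h\in\mathcal H_K.$$

4. *Debiasing.* Compute
$$\tilde{\mathcal Q}+\mathbb E_3\big[\hat\zeta+\hat f^\top\Pi\hat g(\hat\mu)\big]+\sum_e\mathbb E_{3,e}\big[\hat f_e\,\hat g_e'(\hat\mu_e)(Y_e-\hat\mu_e)\big] \tag{5}$$
and the variance estimate $\mathbb E_2[\hat\zeta^2/m+\sum_e\hat r_e\hat f_e^2]$.

*Output:* the averages $\hat{\mathcal Q}$ and $\hat V$ of these two quantities over the three cyclic rotations of the folds.

The coefficients in Steps 2 and 3 solve linear systems with at most $mK$ unknowns. The terms involving $\hat\Lambda$ remove the one unidentified direction, which is the common scale.

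## 4 Theoretical Properties

### 4.1 Asymptotic normality

The graph and the model may change with $L$.

**Assumption 3.** We have $\lambda\ge n^{-\kappa}$ and $\|\Delta\|,\|w\|\ge1/\kappa$. The support of each $\gamma_e(X)$ is an interval of length at least $n^{-\kappa}$, and each subinterval $J$ has probability at least $(|J|/\kappa)^\kappa$.

Theorems 1, 4 and 5 verify the condition on $\lambda$. The condition on subintervals follows, for large enough $\kappa$, from either Assumption 2 or Assumption 5 below.

**Assumption 4.** With probability tending to one, $\max_e\|\tilde\mu_e-\mu_e\|\le L^{-\rho}$.

This assumption concerns ordinary regressions of votes on contexts, so the learner needs no link. For a fixed graph it holds for some $\rho>1/4$ with Hölder scores of order above $d/2$. It also holds for ReLU networks under the corresponding compositional conditions (Kohler and Langer, 2021).

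**Theorem 2 (Asymptotic normality).** *Under Assumptions 1, 3 and 4 there is $\tau_0>0$, depending only on $\rho$ and the constants, with the following property. If $n\le L^{\tau_0}$ and $K=\lceil L^\tau\rceil$ for a fixed $\tau\in(0,\tau_0]$, then as $L\to\infty$,*

$$
\sqrt{L/\hat V}\,(\hat{\mathcal Q}-\mathcal Q)\rightsquigarrow \mathrm N(0,1),\qquad \hat V\le\{1+o_P(1)\}V .
$$

*If the model is fixed, then $\hat V\to V$ in probability and*

$$
\hat{\mathcal Q}-\mathcal Q=\frac1L\sum_{\ell=1}^L\sum_e\Big[\frac{\zeta}{m}+f_e^*\,g_e'(\mu_e)(Y_{e\ell}-\mu_e)\Big](X_{e\ell})+o_P(L^{-1/2}). \tag{6}
$$

The proof is in Section S2. With $z_\alpha$ the standard normal quantile, the interval $\hat{\mathcal Q}\pm z_{1-\alpha/2}(\hat V/L)^{1/2}$ has asymptotic coverage $1-\alpha$. We reject (1) when $\hat{\mathcal Q}>z_{1-\alpha}(\hat V/L)^{1/2}$.

### 4.2 Semiparametric efficiency

The efficiency bound is the supremum of the Cramér–Rao bounds over smooth one-dimensional submodels (Bickel et al., 1993).

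**Theorem 3 (Efficiency bound).** *Under Assumption 1, the efficiency bound for $\mathcal Q$ in model (2) is $V/L$. When it is finite, the inner sum in (6) is the efficient influence function. Moreover,*

$$
\sigma=\sup_{u,\ h\in\mathcal H}\frac{\{\mathbb E[w(u_a-u_b)]\}^2}{\mathbb E\sum_e(Bu-h)_e^2/r_e}, \tag{7}
$$

*where $u$ ranges over square integrable $\mathbb R^n$-valued functions and $0/0=0$. If $\lambda>0$, then*

$$
\sigma_0\le\sigma\le C\sigma_0/\lambda^2. \tag{8}
$$

The proof is in Section S3. Thus Algorithm 1 is efficient. With known links the same proof gives the bound with $\sigma_0$ in place of $\sigma$, so $\sigma/\sigma_0$ measures the cost of not knowing them.

## 5 Applications to Random and Arbitrary Comparison Graphs

### 5.1 Erdős–Rényi graphs

Let $o_{ij}$ be one minus the total variation distance between the laws of $\theta_i-\theta_j$ and $\theta_j-\theta_i$. It measures how closely the two items compete.

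**Theorem 4 (Constant cost).** *Let Assumptions 1 and 2 hold, and suppose that:*

- *at every $x$, the mean squared distance of $\nabla\theta_1(x),\dots,\nabla\theta_n(x)$ from any line is at least $1/\kappa$;*
- *$\sum_{i<j}o_{ij}(y_i-y_j)^2\ge n|y|^2/\kappa$ whenever $\sum_iy_i=0$.*

*Let $G$ be an Erdős–Rényi graph with $np\ge C\log n$. With probability at least $1-1/n$ we have $\lambda\ge c$. On this event $\sigma\le C\sigma_0$ for all pairs and all domains.*

The proof is in Section S4. The second condition holds if every $o_{ij}\ge1/\kappa$, and it also permits many pairs in which one item is better at every context. The dimension $d$ stays fixed, although there are about $n^2p/2$ unknown links and most edges may lie on no short cycle.

### 5.2 Arbitrary graphs

Call each item $k\ne a,b$ an *obstacle*, and let $\mathcal E_k$ be the set of edges at $k$. If $a$ and $b$ are adjacent, orient their edge as $ab=(a,b)$ and add an obstacle $0$ with $\mathcal E_0=\{ab\}$.

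**Definition 3.** The *detour resistance* $\mathcal D_{ab}$ is the minimum of $\sum_k|z_k|^2$ over unit flows $\phi$ and circulations $z_k$, one for each obstacle, such that $z_k=\phi$ on $\mathcal E_k$. It is infinite if no such system exists.

Here $\phi-z_k$ is a unit flow that avoids obstacle $k$. So $\mathcal D_{ab}$ is the total energy of the detours needed to avoid each obstacle in turn.

**Proposition 1.** *Let $p_0=1-R_{ab}$ if $ab$ is an edge, and $p_0=0$ otherwise. Then*

$$
\frac1{\mathcal D_{ab}}=p_0+\min_s\sum_{k\ne a,b}\ \sum_{\{ki,kj\}\subset\mathcal E_k}\frac{R_{ki}+R_{kj}-R_{ij}}2\,(s_{ki}-s_{kj})^2, \tag{9}
$$

*where $s\in\mathbb R^{m}$ is $0$ on the edges at $b$ and $1$ on the other edges at $a$. The detour resistance is finite exactly when $a$ and $b$ lie on a common cycle. It is at least $R_{ab}$, and it is at most $3R_{ab}$ if the algebraic connectivity of $G$ is at least $4$.*

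Formula (9) is an effective conductance on the line graph. The potential $s_e$ represents a change in the unit of measurement on edge $e$.

**Assumption 5.** Each $\theta_i(X)$ lies in an interval $J_i\subset[-M,M]$. On every edge, $|J_i\cap J_j|\ge1/\kappa$ and $(\theta_i,\theta_j)$ has a density at most $\kappa$. The law of $\theta(X)$ is at least $1/\kappa$ times a mixture of product laws whose factors have densities in $[1/\kappa,\kappa]$ on the $J_i$.

This allows dependence through arbitrary latent factors, provided each item retains variation of its own. It requires no smoothness in $x$. We do not normalize the scores to sum to zero.

**Theorem 5 (Detour resistance).** *Let Assumptions 1 and 5 hold on any connected graph.*

*(i) For every domain, $\sigma\le C\|w\|^2\mathcal D_{ab}$. If $G$ is 2-connected, then $\lambda\ge cn^{-2}$.*

*(ii) If the scores $\theta_i(X)$ are independent and uniform on $[-1,1]$, then*

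$$
c\,\mathcal D_{ab}\le\sup_\Omega\sigma\le C\,\mathcal D_{ab}.
$$

*In this case the sign of $\mathcal Q$ is identified for every domain if and only if $a$ and $b$ lie on a common cycle.*

Theorem 5 is proved in Section S5 and Proposition 1 in Section S6. If $G$ is not 2-connected, Algorithm 1 can be run on the block containing $a$ and $b$.

The following table compares the two resistances.

| Design | $R_{ab}$ (known links) | $\mathcal D_{ab}$ (unknown links) |
|---|---|---|
| Algebraic connectivity at least 4 | $R_{ab}$ | at most $3R_{ab}$ |
| Opposite items on an even $n$-cycle | $n/4$ | $n(n-2)/4$ |
| Two items compared with one baseline | $2$ | $\infty$ |
| Two items compared with two baselines | $1$ | $2$ |

## 6 Discussion

Context dependence makes it possible to drop the BTL link. It supplies the constraints that put different pairs on one scale, and indirect comparisons become necessary for identification as well as useful for precision.

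Several restrictions remain. The links must be smooth, symmetric and independent of the context. Theorem 2 lets $n$ grow only as a small power of $L$, and we have not optimized that power or studied finite-sample performance. With smooth scores, Assumption 5 needs a context dimension of order $n$, whereas Theorems 1 and 4 do not. A sharp variance formula for arbitrary graphs in a fixed dimension remains open.

---

# Supplementary Material

Sections S1–S5 prove Theorems 1–5. Section S6 contains the results on graphs, including Proposition 1.

## S1 Proof of Theorem 1

We use the exterior product on $\mathbb R^d$, for which

$$
\langle x\wedge y,\,x'\wedge y'\rangle=\langle x,x'\rangle\langle y,y'\rangle-\langle x,y'\rangle\langle y,x'\rangle .
$$

In this section and in Section S4, we subtract the average score from each score and put $q_i=\nabla\theta_i(x)$. The gaps are unchanged and $\sum_iq_i=0$. Define

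$$
T_xv=\big((v_i-v_j)\wedge(q_i-q_j)\big)_{(i,j)\in\mathcal E}.
$$

The kernel of $T_x$ is the space of parallel redrawings. Let $d_{\max}$ be the maximum degree of $G$.

**Lemma S1.** *Let Assumption 2 hold. Suppose that for some $\eta>0$ and all $x\in\mathbb X$:*

*(a) $|T_xv|^2\ge\eta\, d_{\max}|v|^2$ for all $v$ orthogonal to the trivial redrawings;*

*(b) $\sum_i|\xi\wedge q_i|^2\ge\eta\, n|\xi|^2$ for all $\xi\in\mathbb R^d$;*

*(c) $\sum_{e\in\mathcal E}o_e(By)_e^2\ge\eta\, d_{\max}|y|^2$ whenever $\sum_iy_i=0$.*

*Then $\lambda$ is bounded below by a positive constant depending only on $\eta$, $\kappa$ and $\mathbb X$.*

*Proof.* Let $\|\cdot\|_{-j}$ be the norm dual to $H_0^j$ on the interior of $\mathbb X$, with squares summed over components. For $j=0$ it is equivalent to $\|\cdot\|$. Differentiation is bounded from $H^{-j}$ to $H^{-j-1}$. Multiplication by a matrix function is bounded on $H^{-j}$ by $C$ times the largest operator norm of its derivatives of orders $0,\dots,j$. We also use Nečas's inequality,

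$$
\inf_{y\text{ constant}}\|F-y\|_{-j}\le C\|\nabla F\|_{-j-1},\qquad j=0,1. \tag{S1}
$$

It follows by duality from Bogovskiĭ's theorem: on a bounded convex domain, every $\varphi\in H_0^j$ with integral zero is the divergence of a field in $H_0^{j+1}$ of norm at most $C\|\varphi\|_{H^j}$ (Costabel and McIntosh, 2010). None of these constants depends on the number of components.

By density, it suffices to prove (3) when the $h_e$ are polynomials. Put $u=B^\dagger h$, so that $\sum_iu_i=0$ and $Bu=h-\Pi h$. The gradient of $h_e(\gamma_e)$ is parallel to $\nabla\gamma_e$. Therefore

$$
(T_x\nabla u)_e=-\nabla(\Pi h)_e\wedge\nabla\gamma_e,\qquad\text{and so}\qquad \|T_x\nabla u\|_{-1}\le C\|\Pi h\|.
$$

By (a) and (b), the kernel of $T_x$ is the trivial space and has constant dimension $d+1$. In operator norm, $T_x^\dagger$ is at most $Cd_{\max}^{-1/2}$ and $\partial_xT_x$ is at most $Cd_{\max}^{1/2}$. The derivative formula for a pseudoinverse of constant rank then bounds $\partial_xT_x^\dagger$ by $Cd_{\max}^{-1/2}$. Put $\omega=T_x^\dagger T_x\nabla u$. As $u$ and $q$ are centered, there is a scalar function $t$ with

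$$
\nabla u_i=t\,q_i+\omega_i,\qquad \|\omega\|_{-1}\le Cd_{\max}^{-1/2}\|\Pi h\|.
$$

Taking the curl gives $\nabla t\wedge q_i=-\nabla\wedge\omega_i$. By (b), the map $\xi\mapsto n^{-1/2}(\xi\wedge q_i)_i$ has a left inverse that is bounded together with its first two derivatives in $x$. Hence $\sqrt n\|\nabla t\|_{-2}\le C\|\omega\|_{-1}$. By (S1) there is a constant $s$ with $\sqrt n\|t-s\|_{-1}\le C\|\omega\|_{-1}$. It follows that $\|\nabla(u-s\theta)\|_{-1}\le C\|\omega\|_{-1}$.

A second use of (S1) gives a centered constant vector $y$ with $\|u-s\theta-y\|\le C\|\omega\|_{-1}$. The operator norm of $B$ is at most $(2d_{\max})^{1/2}$, so

$$
\|h-s\gamma-By\|\le C\|\Pi h\|.
$$

It remains to remove $y$. The law of $\gamma_e$ dominates a symmetric measure of mass $o_e$, and $h_e(\gamma_e)-s\gamma_e$ is odd in $\gamma_e$. Integrating against these measures and using (c),

$$
\|h-s\gamma-By\|^2\ge\sum_eo_e(By)_e^2\ge\tfrac\eta2|By|^2 .
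$$

Thus $\|h-s\gamma\|\le C\|\Pi h\|$. ∎

*Proof of Theorem 1.* (i) Since $n\ge3$, collinear points have a nontrivial redrawing along their line. Rigidity therefore implies that the gradients are never collinear. Conditions (a) and (b) follow for some $\eta>0$ from compactness and the continuity of singular values.

Suppose $\gamma_e$ changes sign. Choose two equal balls on which $\gamma_e>\epsilon$ and $\gamma_e<-\epsilon$, and join them by parallel segments. Since $\gamma_e$ is Lipschitz, the part of each segment on which $\gamma_e\in J$ has length at least a constant times $|J|$, for every interval $J\subset[-\epsilon,\epsilon]$. Hence $o_e>0$. These edges connect the items, so (c) holds and Lemma S1 applies.

(ii) Every gap changes sign, so sufficiency follows from (i). Conversely, let $v$ be a nontrivial redrawing, and write $v_i-v_j=s_e(q_i-q_j)$ on the edges. For small $\epsilon>0$, the slopes $q+\epsilon v$ and the links $t\mapsto\psi_e(t/(1+\epsilon s_e))$ give the same law of the data.

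By Lemma S4 the complete graph on $q$ is rigid. So some pair has $(v_a-v_b)\wedge(q_a-q_b)\ne0$. Its original gap $\Delta$ and its new gap $\bar\Delta$ are linearly independent linear forms. The domain $\{\Delta>0>\bar\Delta\}$ has positive probability and gives opposite signs in the two models. ∎

## S2 Proof of Theorem 2

Rescale so that $\|\Delta\|=1$, which changes only the constants. Put $N=nK$. We write $A\lessapprox A'$ if $A\le N^CA'$ with probability tending to one, where $C$ does not depend on $\tau$ or $\tau_0$. For functions, the bound is uniform over almost all $x$. Only finitely many exponents $C$ occur below. Choose $\tau_0$ so small that

$$
N^CL^{-(\rho-1/4)/2}\to0 \tag{S2}
$$

for all of them. Then $N^C\delta\to0$ and $N^C\sqrt L\,\delta^2\to0$. Expectations of fitted functions are taken over a fresh observation.

**Step 1: polynomials.** Let $S_e$ be the support of $\mu_e$, and extend it by $|S_e|K^{-3}$ at each end to obtain $S_e^+$. Put $\|h\|_*=\max_e\|h_e\|_{C^2(S_e^+)}$.

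Markov's polynomial inequality states that $\sup_J|p'|\le2K^2|J|^{-1}\sup_J|p|$ for $p$ of degree at most $K$. It shows that $\sup_{S_e^+}|p|\le2\sup_{S_e}|p|$ for $K\ge4$. It also shows that $|p|\ge\frac12\sup_{S_e}|p|$ on a subinterval of $S_e$ of length $|S_e|/(4K^2)$. By Assumption 3 this subinterval has probability at least $N^{-C}$. Consequently,

$$
\|h\|_*\lessapprox\|h(\mu)\|\qquad\text{for all }h\in\mathcal H_K. \tag{S3}
$$

The function $g_e$ has bounded derivatives of every order on the symmetric interval $\psi_e([-3M,3M])$, which eventually contains $S_e^+$. Apply Jackson's approximation theorem to $g_e''$, take the odd part, and integrate twice. Since $K\ge L^\tau$, we obtain for large $L$ some $g_K\in\mathcal H_K$ with $\|g_K-g\|_*\le L^{-1}$.

Put $\Lambda(h)=\mathbb E[\mu^\top h(\mu)]$. Then $Cm\ge\Lambda(g)\ge c\|\gamma\|^2\ge c/n$, because $\Delta^2\le n|\gamma|^2$. By (3), $h(\mu)=s\gamma+v$ with $\|v\|\le\|\Pi h(\mu)\|/\lambda$. Applying $\Lambda$ bounds $s$, and gives

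$$
\|h(\mu)\|^2\lessapprox\|\Pi h(\mu)\|^2+\Lambda(h)^2. \tag{S4}
$$

**Step 2: a population flow.** We have $y^\top\Pi_ry=\min_u\sum_e(y-Bu)_e^2/r_e\ge c|\Pi y|^2$. By (S4), there is therefore a unique $\beta_K\in\mathcal H_K$ such that $f_K=w\iota_r+\Pi_r\beta_K(\mu)$ satisfies

$$
\mathbb E[f_K^\top h(\mu)]+\Lambda(\beta_K)\Lambda(h)=0\qquad\text{for all }h\in\mathcal H_K. \tag{S5}
$$

By (S3) and (S4), $\|\beta_K\|_*\lessapprox1$ and $|f_K|\lessapprox1$. Take $h=g_K$ in (S5). Since $\mathbb E[f_K^\top\gamma]=\mathbb E[w\Delta]=0$, we get

$$
|\Lambda(\beta_K)|\lessapprox L^{-1}. \tag{S6}
$$

Let $\sigma_K$ be the energy of $f_K$, and $V_K=\mathbb E\zeta^2/m+\sigma_K$. Thomson's principle gives $\sigma_K\ge\sigma_0\ge c/n$. The flow $f^*$ exists by (8), whose proof does not use this section. By (4) and (S5),

$$
\mathbb E[(f^*-f_K)^\top(r\circ f_K)]=\mathbb E[(f^*-f_K)^\top\beta_K(\mu)]=\Lambda(\beta_K)^2 .
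$$

Therefore

$$
\sigma=\sigma_K+\mathbb E\sum_er_e(f^*_e-f_{K,e})^2+2\Lambda(\beta_K)^2, \tag{S7}
$$

and $c/n\le V_K\le V$.

**Step 3: truncation.** Assumption 4 and Markov's inequality give $\mathbb E_2|\tilde\mu-\mu|^2\lessapprox L^{-2\rho}$. Suppose the upper truncation level exceeds the upper end of $S_e$ by $t>0$. Then a fraction at least $\delta^2$ of the contexts in fold 2 have error at least $t$. Hence $t\lessapprox L^{-\rho}/\delta=L^{-(\rho-1/4)/2}$. The lower level is treated in the same way. By (S2), with probability tending to one, every $\hat\mu_e$ takes its values in $S_e^+$.

For each edge, truncation affects a fraction at most $2\delta^2$ of fold 2. By exchangeability, it affects a fresh context with probability at most $4\delta^2$. Thus the envelope $\varepsilon(x)=\delta+|\hat\mu(x)-\mu(x)|$ satisfies

$$
\mathbb E\varepsilon^2+\mathbb E_2\varepsilon^2\lessapprox\delta^2 .
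$$

Since $\delta\ge L^{-1/2}$, Chebyshev's inequality gives the following rule for any nonrandom vector or matrix function $F$:

$$
|F|\lessapprox1\ \text{ and }\ |\hat F-F|\lessapprox\varepsilon\quad\Longrightarrow\quad|\mathbb E_2\hat F-\mathbb EF|\lessapprox\delta. \tag{S8}
$$

Here $\hat F$ may depend on fold 2.

**Step 4: the two linear systems.** Use a basis of $\mathcal H_K$ that is orthonormal for $\|h(\mu)\|$. The population normal equations for $\check g$ are

$$
\mathbb E[\check g(\mu)^\top\Pi h(\mu)]+\Lambda(\check g)\Lambda(h)=\Lambda(h)\qquad\text{for all }h\in\mathcal H_K .
$$

Their matrix has least eigenvalue at least $N^{-C}$ by (S4), and $g_K/\Lambda(g)$ solves them up to an error $\lessapprox L^{-1}$. By (S3) and (S8), the empirical matrix and right-hand side differ from the population ones by $\lessapprox\delta$. So the empirical system is invertible, and $\|\check g-g/\Lambda(g)\|_*\lessapprox\delta$.

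Since $\iota^\top\gamma=\Delta$ and $\|\Delta\|=1$, applying (S8) to the normalizing factor and then to $\tilde{\mathcal Q}$ gives

$$
\|\hat g-g\|_*+|\tilde{\mathcal Q}-\mathcal Q|\lessapprox\delta,\qquad
|\hat\Delta-\Delta|+|\hat w-w|+|\hat\zeta-\zeta|+|\hat r-r|\lessapprox\varepsilon .
$$

Also $c\le\hat r_e\le C$, because $\hat\mu_e\in S_e^+$ and $\hat g_e'$ is uniformly close to $g_e'$ there. On such resistances the maps $r\mapsto\iota_r$ and $r\mapsto\Pi_r$ are $N^C$-Lipschitz, since a connected graph has algebraic connectivity at least $n^{-2}$. So (S8) also compares the balancing equations with (S5). We conclude that

$$
\|\hat\beta-\beta_K\|_*\lessapprox\delta,\qquad|\hat f-f_K|\lessapprox\varepsilon,\qquad|\hat V-V_K|\lessapprox\delta .
$$

**Step 5: bias.** Condition on folds 1 and 2. Since $B^\top\hat f=\hat w(\mathbf 1_a-\mathbf 1_b)$,

$$
\hat f^\top\Pi\hat g(\hat\mu)=\hat f^\top\hat g(\hat\mu)-\hat w\hat\Delta,\qquad \hat f^\top g(\mu)=\hat w\Delta .
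$$

By Taylor's theorem, $\hat g(\hat\mu)+\hat g'(\hat\mu)\circ(\mu-\hat\mu)$ differs from $\hat g(\mu)$ by $\lessapprox\varepsilon^2$. Up to an error $\lessapprox\delta^2$, the conditional mean of (5) is therefore

$$
\tilde{\mathcal Q}+\mathbb E[\hat\zeta+\hat w(\Delta-\hat\Delta)]+\mathbb E[\hat f^\top(\hat g-g)(\mu)]
=\mathcal Q+\tfrac12\tilde{\mathcal Q}\|\hat\Delta-\Delta\|^2+\mathbb E[\hat f^\top(\hat g-g)(\mu)].
$$

The middle term on the right is $\lessapprox\delta^2$ in absolute value. By (S5), the last term equals

$$
\mathbb E[(\hat f-f_K)^\top(\hat g-g)(\mu)]-\Lambda(\beta_K)\Lambda(\hat g-g_K)+\mathbb E[f_K^\top(g_K-g)(\mu)].
$$

By Step 4 and (S6), its absolute value is $\lessapprox\delta^2+L^{-1}$.

**Step 6: fluctuation.** As $\Pi g(\mu)=0$, the summands of (5) differ by $\lessapprox\varepsilon$ from the mean-zero variables $\zeta$ and $f_{K,e}g_e'(\mu_e)(Y_e-\mu_e)$. By Chebyshev's inequality, the centered averages of these differences are $\lessapprox\delta/\sqrt L\le\delta^2$.

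Averaging over the rotations gives (6) with $f_K$ in place of $f^*$ and with remainder $\lessapprox\delta^2$. By (S2), this remainder is $o_P(\sqrt{V_K/L})$. The leading sum has variance $V_K/L$, and its terms are independent and bounded by $N^C/L$. Lyapunov's theorem applies. Since $\hat V/V_K\to1$ in probability and $V_K\le V$, the first two claims follow.

For a fixed model, the sequence $f_K$ is bounded in mean square. By (S5), (S6) and the density of polynomials, each of its weak limit points is a balanced flow. Hence $\liminf\sigma_K\ge\sigma$. Now (S7) gives $\sigma_K\to\sigma$ and $\|f_K-f^*\|\to0$, which proves the remaining claims. ∎

## S3 Proof of Theorem 3

If $f$ is balanced, then $\mathbb E[w(u_a-u_b)]=\mathbb E[f^\top(Bu-h)]$. By the Cauchy–Schwarz inequality, the supremum in (7) is at most $\sigma$.

Conversely, suppose the supremum is finite. Then $Bu-h\mapsto\mathbb E[w(u_a-u_b)]$ is a well-defined bounded functional for the inner product with weights $1/r_e$. Let $v^*$ be its Riesz representer in the closure of $\{Bu-h\}$. Taking first $h=0$ and then $u=0$ shows that $(v_e^*/r_e)_e$ is balanced. Its energy equals the supremum. This proves (7) and shows that $f^*_e=v_e^*/r_e$.

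Regard one comparison from every edge as a single observation. Consider the submodels with context law $(1+t\chi)\,dP_X$, scores $\theta+tu$ and links $z\mapsto\psi_e(z-th_e(z))$. Here $\chi$ and $u$ are bounded, $\mathbb E\chi=0$, and the $h_e$ are smooth, odd and compactly supported. Their likelihood scores are

$$
\sum_e\Big[\chi+(Bu-h)_e\frac{\psi_e'(\gamma_e)(Y_e-\mu_e)}{1-\mu_e^2}\Big](X_e).
$$

The derivative of a smooth path of odd links is odd, so these are dense in the tangent space. The information is $m\mathbb E\chi^2+\mathbb E\sum_e(Bu-h)_e^2/r_e$. The derivative of $\mathcal Q$ is $\mathbb E[\chi\zeta]+\mathbb E[w(u_a-u_b)]$.

By (7), the supremum of the squared derivative divided by the information is $V$. When it is finite, it is attained in the closure at $\chi=\zeta/m$ and $Bu-h=v^*$. This gives the influence function in (6).

The inequality $\sigma_0\le\sigma$ is Thomson's principle. For the upper bound, put $v=Bu-h$, so that $\Pi h=-\Pi v$. By (3), some $s$ satisfies $\|B(u-s\theta)\|\le2\|v\|/\lambda$. Since $\mathbb E[w\Delta]=0$ and $|\iota|^2=R_{ab}$,

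$$
|\mathbb E[w(u_a-u_b)]|=|\mathbb E[w\,\iota^\top B(u-s\theta)]|\le2\|w\|\sqrt{R_{ab}}\,\|v\|/\lambda .
$$

Assumption 1 gives $c\le r_e\le C$, and in particular $\sigma_0\ge cR_{ab}\|w\|^2$. Now (7) yields (8). ∎

## S4 Proof of Theorem 4

We verify the conditions of Lemma S1 with a constant $\eta$. Condition (b) is the first hypothesis of the theorem. By the scalar Chernoff bound, $d_{\max}\le2np$ except with probability $ne^{-cnp}$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $A$, whose mean has least eigenvalue at least $\nu$. Its least eigenvalue is at least $\nu/2$ except with probability $ke^{-\nu/(8A)}$.

Fix $x$. The matrix $T_x^\top T_x$ is such a sum over pairs of items, with $A\le C$. By Lemma S4, its mean is at least $np/\kappa$ on the orthogonal complement of the trivial redrawings. Thus its $(d+2)$th smallest eigenvalue is at least $np/(2\kappa)$ except with probability $nd\,e^{-cnp}$.

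When $d_{\max}\le2np$, the map $x\mapsto T_x$ is $C\sqrt{np}$-Lipschitz in operator norm, and so are its singular values. A union bound over a sufficiently fine net of constant size proves (a) for all $x$.

The same Chernoff bound, applied to the Laplacian with weights $o_e$, proves (c) from the second hypothesis. It also shows that $G$ is connected. The total failure probability is at most $1/n$ when $np\ge C\log n$. Lemma S1 and (8) complete the proof. ∎

## S5 Proof of Theorem 5

Let $h\in\mathcal H$ have polynomial components. For $e=(i,j)$, let $\|\cdot\|_e$ be the $L_2$ norm for Lebesgue measure on $J_i\times J_j$. Write $h_e(t)=s_et+\tilde h_e(t)$, with $s_e$ chosen to minimize $\nu_e=\|\tilde h_e(x-y)\|_e$.

**Lemma S2.** *For all square integrable $\alpha_1,\alpha_2$, we have $\nu_e\le C\|h_e(x-y)-\alpha_1(x)+\alpha_2(y)\|_e$.*

*Proof.* We may take $\alpha_1,\alpha_2$ smooth. Let $F$ be the function inside the norm, so that $\alpha_1'(x)-\alpha_2'(y)=-(\partial_x+\partial_y)F$. Fix a smooth probability density $\varphi$, compactly supported in the interior of $J_i\cap J_j$, with $C^1$ norm at most $C$. Put $t_k=\int\alpha_k'\varphi$. Integration against $\varphi(y)$ gives

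$$
\alpha_1'(x)-t_2=-\partial_x\!\int F\varphi(y)\,dy+\int F\varphi'(y)\,dy .
$$

Integrating in $x$ shows that $\alpha_1$ is within $C\|F\|_e$ in $L_2$ of an affine function with slope $t_2$. Integrating against $\varphi(x)$ instead gives $|t_1-t_2|\le C\|F\|_e$. By symmetry, $\alpha_2$ is within $C\|F\|_e$ of an affine function with slope $t_1$.

Hence $\|h_e(x-y)-t_2(x-y)-t_0\|_e\le C\|F\|_e$ for some constant $t_0$. Since $h_e$ is odd, integration over $(J_i\cap J_j)^2$ gives $|t_0|\le C\|F\|_e$. ∎

**Lemma S3.** *We have*

$$
\sum_e\Pi_{ee}\nu_e^2+\sum_k|\Pi(s\circ B_k)|^2\le C\|\Pi h\|^2 .
$$

*Proof.* The left side does not depend on the law of $\theta$. By Assumption 5, it suffices to prove the inequality under each product law in the mixture. Take the orthogonal Hoeffding decomposition of $\Pi h$ under such a law.

The component indexed by the endpoints of $e$ is $\Pi\mathbf 1_e$ times the residual of $h_e(\theta_i-\theta_j)$ after its best additive approximation. By Lemma S2, its squared norm is at least $c\,\Pi_{ee}\nu_e^2$. This bounds the first sum.

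The component indexed by a single item $k$ is

$$
(\theta_k-\mathbb E\theta_k)\,\Pi(s\circ B_k)+\Pi y_k .
$$

Here $y_k$ is supported on the edges at $k$, and its entries are the first-order components of the $\tilde h_e(\gamma_e)$. So $\mathbb Ey_{k,e}^2\le C\nu_e^2$. By Lemma S5, $\sum_k\mathbb E|\Pi y_k|^2\le C\sum_e\Pi_{ee}\nu_e^2$, which is already bounded. Since $\operatorname{Var}\theta_k\ge c$, the second sum is bounded as well. ∎

**Proof of (i).** We may assume $\mathcal D_{ab}<\infty$. Take an optimal system $\phi,(z_k)$ in Definition 3. For square integrable $u$ and polynomial $h$, put $v=Bu-h$. Then $\|\Pi h\|\le\|v\|$, and

$$
u_a-u_b=\phi^\top v+\sum_e\phi_e\tilde h_e(\gamma_e)+\sum_kt_k\theta_k,\qquad t_k=\phi^\top(s\circ B_k).
$$

Every edge belongs to one or two obstacles. In particular $|\phi|^2\le\mathcal D_{ab}$, and the first term has norm at most $\sqrt{\mathcal D_{ab}}\|v\|$.

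For the second term, fix an obstacle $k$. Let $y$ equal $\operatorname{sgn}(\phi_e)\nu_e$ on $\mathcal E_k$ and zero elsewhere. Lemma S5 gives

$$
\sum_{e\in\mathcal E_k}|\phi_e|\nu_e=z_k^\top\Pi y\le|z_k|\Big(2\sum_{e\in\mathcal E_k}\Pi_{ee}\nu_e^2\Big)^{1/2}.
$$

Sum over the obstacles and use Lemma S3 and $\|\tilde h_e(\gamma_e)\|\le C\nu_e$. The second term has norm at most $C\sqrt{\mathcal D_{ab}}\|v\|$.

Since $\sum_kt_k=0$, the third term equals $t_a\Delta+\sum_{k\ne a,b}t_k(\theta_k-\theta_b)$. For $k\ne a,b$ we have $t_k=z_k^\top\Pi(s\circ B_k)$. Lemma S3 therefore gives $\sum_{k\ne a,b}|t_k|\le C\sqrt{\mathcal D_{ab}}\|v\|$. Altogether,

$$
\|u_a-u_b-t_a\Delta\|\le C\sqrt{\mathcal D_{ab}}\,\|Bu-h\| .
$$

Now $\mathbb E[w\Delta]=0$, the density of polynomials and (7) give $\sigma\le C\|w\|^2\mathcal D_{ab}$.

If $G$ is 2-connected, any two edges $e,e'$ at an item $k$ lie on a cycle of length at most $n$. Pairing with the circulation around this cycle gives $\Pi_{ee}\ge1/n$ and $|s_e-s_{e'}|\le\sqrt n\,|\Pi(s\circ B_k)|$. Summing along a path and using Lemma S3, any two slopes differ by at most $Cn\|\Pi h\|$. Also $\sum_e\nu_e^2\le Cn\|\Pi h\|^2$. Hence $\inf_{t}\|h-t\gamma\|\le Cn^2\|\Pi h\|$.

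**Proof of (ii).** The upper bound follows from (i), since $\|w\|\le1/\|\Delta\|\le C$.

For the lower bound, let $s$ minimize (9). If $ab$ is an edge, put $R_0=R_{ab}$. Otherwise put $R_0=0$ and $\mathbf 1_{ab}=0$. Define

$$
h=s\circ\gamma+\Delta^3\mathbf 1_{ab},\qquad
u=\theta_a\mathbf 1_a+\sum_{k\ne a,b}\theta_kB^\dagger(s\circ B_k)-(\theta_a-\Delta^3)B^\dagger\mathbf 1_{ab}.
$$

Then $h\in\mathcal H$. Since $s\circ B_a=B_a-\mathbf 1_{ab}$ and $s\circ B_b=0$,

$$
Bu-h=(\theta_a-\Delta^3)\Pi\mathbf 1_{ab}-\sum_{k\ne a,b}\theta_k\Pi(s\circ B_k).
$$

The coefficients are independent and have mean zero. So Lemma S5 and (9) give $\|Bu-h\|^2\le C/\mathcal D_{ab}$.

The difference $u_a-u_b$ equals $(1-R_0)\theta_a+R_0\Delta^3$ plus a mean-zero function of the other scores. Let $U$ be the residual of $(1-R_0)\theta_a+R_0\Delta^3$ after projection on $\Delta$, and take $\Omega=\{U>0\}$. Then $w$ depends only on $(\theta_a,\theta_b)$, and

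$$
\mathbb E[w(u_a-u_b)]=\mathbb E[\max(U,0)]/\|\Delta\| .
$$

The variable $U$ has mean zero. It is nonzero for every $R_0\in[0,1]$, because $\theta_a,\Delta,\Delta^3$ are linearly independent. By compactness the last display is at least $c$, and (7) gives $\sigma\ge c\,\mathcal D_{ab}$.

If $a$ and $b$ lie on a common cycle, apply (i) to that cycle. Its rigidity constant is positive, so $\mathcal Q$ is identified. Otherwise Menger's theorem leaves two cases.

- An item $k$ separates $a$ from $b$. Replace $\theta_i$ by $2\theta_i-\theta_k$ on the component of $a$ in $G-k$, and rescale the affected links. The new gap is $\bar\Delta=\Delta+\theta_a-\theta_k$. The domain $\{\Delta>0>\bar\Delta\}$ has positive probability.
- The edge $ab$ is a bridge. Add $\Delta^3$ to all scores on the side of $a$, and absorb the change in $\psi_{ab}$. The new gap is $\bar\Delta=\Delta+\Delta^3$. Let $\Omega$ consist of a set where $\Delta$ is very close to $1$ and a set three times as likely where it is very close to $-1/2$. Then $\mathbb E[\mathbb I_\Omega\Delta]<0<\mathbb E[\mathbb I_\Omega\bar\Delta]$.

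In both cases two models with the same law of the data give opposite signs. ∎

## S6 Technical results for the comparison graph

**Lemma S4.** *Suppose $\sum_iq_i=0$ and $\sum_i|\xi\wedge q_i|^2\ge\eta n|\xi|^2$ for all $\xi$. If $v$ is orthogonal to the trivial redrawings, then*

$$
\sum_{i<j}|(v_i-v_j)\wedge(q_i-q_j)|^2\ge\eta n|v|^2 .
$$

*Proof.* Let $i,j$ be independent and uniform on $[n]$. Then $\mathbb Ev_i=\mathbb Eq_i=0$, and $\Gamma=\mathbb E[v_iq_i^\top]$ has trace zero. In the expansion

$$
(v_i-v_j)\wedge(q_i-q_j)=v_i\wedge q_i+v_j\wedge q_j-(v_i\wedge q_j+v_j\wedge q_i),
$$

the last bracket is orthogonal to every function of a single index. Its second moment is

$$
2\mathbb E|v_i\wedge q_j|^2+2\{\operatorname{tr}(\Gamma\Gamma^\top)-(\operatorname{tr}\Gamma)^2\}\ge2\eta|v|^2/n .
$$

Multiplying by $n^2/2$ gives the claim. ∎

**Lemma S5.** *If $y$ is supported on the edges at an item $k$, then $|\Pi y|^2\le2\sum_e\Pi_{ee}y_e^2$. Moreover,*

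$$
|\Pi(s\circ B_k)|^2=\sum_{\{ki,kj\}}\tfrac12(R_{ki}+R_{kj}-R_{ij})(s_{ki}-s_{kj})^2 ,
$$

*where the sum is over pairs of edges at $k$.*

*Proof.* Orient the edges at $k$ away from $k$. For $i\ne j$,

$$
\Pi_{ki,kj}=-(\mathbf 1_k-\mathbf 1_i)^\top(B^\top B)^\dagger(\mathbf 1_k-\mathbf 1_j)=-\tfrac12(R_{ki}+R_{kj}-R_{ij}).
$$

This is nonpositive because effective resistance is a metric. Since $\Pi B_k=0$, the block of $\Pi$ on these edges has zero row sums. It is therefore a weighted graph Laplacian, and both claims follow. ∎

*Proof of Proposition 1.* By Lemma S5, the right side of (9) is

$$
\mathcal C=|\Pi\mathbf 1_{ab}|^2+\min_s\sum_{k\ne a,b}|\Pi(s\circ B_k)|^2 .
$$

Terms involving $ab$ are omitted if it is not an edge. Suppose $B^\top\phi=t(\mathbf 1_a-\mathbf 1_b)$, and each circulation $z_k$ agrees with $\phi$ on $\mathcal E_k$. For admissible $s$ we have $\sum_{k\ne a,b}s\circ B_k=\mathbf 1_{ab}-B_a$. Pairing with $\phi$ gives

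$$
t=z_0^\top\Pi\mathbf 1_{ab}-\sum_{k\ne a,b}z_k^\top\Pi(s\circ B_k). \tag{S9}
$$

With $t=1$, the Cauchy–Schwarz inequality gives $\mathcal D_{ab}\ge1/\mathcal C$. If $\mathcal C=0$, it shows that no system exists.

If $\mathcal C>0$, take a minimizer $s$ and put $z_0=\Pi\mathbf 1_{ab}/\mathcal C$ and $z_k=-\Pi(s\circ B_k)/\mathcal C$. For an edge $(i,j)$ that avoids $a$ and $b$, stationarity in $s_{ij}$ says that $z_i$ and $z_j$ agree on that edge. So the restrictions of the $z_k$ to the sets $\mathcal E_k$ define a single vector $\phi$. It has zero divergence at every $k\ne a,b$, and (S9) gives $t=1$. Also $\sum_k|z_k|^2=1/\mathcal C$. This proves (9).

If $a$ and $b$ lie on a cycle, send $\phi$ along one arc. Take $z_k$ to be the circulation around the cycle for obstacles on that arc, and zero for the others. This system has finite energy. Conversely, a finite system gives a unit flow avoiding each obstacle, so Menger's theorem provides a common cycle.

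We have $\mathcal D_{ab}\ge|\phi|^2\ge R_{ab}$, since every edge belongs to an obstacle.

Finally, suppose the algebraic connectivity is at least $4$, and take $\phi=\iota$. Deleting an item lowers the algebraic connectivity by at most one (Fiedler, 1973). Complete the restriction of $\phi$ to $\mathcal E_k$ to a circulation by an electrical flow in $G-k$. This gives $|z_k|^2\le\frac43\sum_{e\in\mathcal E_k}\phi_e^2$. If $ab$ is an edge, then $R_{ab}\le1/2$, and $z_0=\phi_{ab}\Pi\mathbf 1_{ab}/p_0$ has $|z_0|^2\le2\phi_{ab}^2$. Summing gives $\mathcal D_{ab}\le\frac83R_{ab}$. ∎
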